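\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Error bound for Carleman-Fourier linearization]
{A short proof of the error bound for Carleman-Fourier linearization
of real analytic periodic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
This paper gives a short proof of the finite-section error bound of Motee
and Sun for the Carleman-Fourier linearization of a scalar dynamical system
whose vector field is real and periodic, with exponentially decaying Fourier
coefficients. The proof shows that one weighted sum of the block errors is
nonincreasing, so that a geometric series takes the place of an induction on
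products of binomial coefficients. It recovers the original bound with its
exact constants, through a sharper bound that decays exponentially on a
longer, still finite, time range.
\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization trades a nonlinear dynamical system for an infinite
linear one, whose unknowns are the monomials in the state. Only finite
sections of the linear system can be used in computation, and their errors
have been estimated for polynomial and for analytic vector fields
\cite{Amini, Boreale, Chen2026, Forets}. For periodic vector fields, Motee
and Sun \cite{MoteeSun} replaced the monomials by complex exponentials. The
resulting Carleman-Fourier linearization admits an error bound that is
uniform in the initial state and needs no equilibrium.

\smallskip

To describe that bound, consider the dynamical system
\begin{equation}\label{system.def}
\dot x=g(x)=\sum_{n\in\mathbb Z}g_ne^{inx}
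\ \ {\rm with}\ \ x(0)=x_0\in\mathbb R,
\end{equation}
where $g$ is real-valued and, for some $D>0$ and $0<r<1$,
\begin{equation}\label{decay.def}
|g_n|\le Dr^{|n|}\ \ \textrm{for all}\ n\ne0.
\end{equation}
Let $y_{1,N}^\pm$ be the two entries of the first block in the finite
section of order $N$; see \eqref{finitesection.def}. The main theorem of
\cite{MoteeSun}, Theorem 3.1 there, states that
\begin{equation}\label{MS.estimate}
\big|y_{1,N}^\pm(t)-e^{\pm ix(t)}\big|
\le\frac{\sqrt{2Dt}}{N(1-r)}\big(1+\sqrt{2Dt}\big)^{2N}r^N
\end{equation}
for all $N\ge1$ and $0\le t\le T_0:=(r^{-1/2}-1)^2/(2D)$.

The proof in \cite{MoteeSun} derives a triangular system of inequalities for
the block errors and solves it one block at a time. The induction hypothesis
is a polynomial whose coefficients are products of two binomial
coefficients. The last such polynomial is then integrated and dominated by a
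product of two binomial sums. We know of no other proof of
\eqref{MS.estimate}. The estimate of Chen, Motee and Sun
\cite[Theorem 4.1]{Chen2024} allows complex systems, but it has a different
rate and requires $r<1/e$. The iterated-integral estimates of Forets and
Pouly \cite{Forets} and of Boreale and Collodi \cite{Boreale} concern
polynomial vector fields.

\smallskip

In this paper, we start from the same triangular system but do not solve it.
We add its inequalities with weights, and a geometric series shows that the
sum is nonincreasing in time. The final value of the sum is the error of the
first block, and its initial value is a bound that implies
\eqref{MS.estimate}; see Theorem \ref{main.thm}. There is no induction, and
no bound has to be found for the intermediate blocks. The whole argument is
in Section \ref{proof.section} and relies on no cited result.

Weights built from a time-dependent radius of analyticity are a classical
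device in Cauchy-Kovalevskaya theory \cite{Caflisch, Ovsyannikov}, and our
weighted sum is close in spirit to the generator functions of Grenier and
Nguyen \cite{Grenier}. Testing a system of inequalities against a
supersolution of its adjoint is also standard. Our contribution is the
particular choice of weights in \eqref{weight.def}, which is precise enough
to retain the factor $1/N$ and the endpoint $T_0$ in \eqref{MS.estimate}.

\section{Carleman-Fourier linearization and the error of its finite sections}
\label{CF.section}

We first recall the construction in \cite{MoteeSun}. The function $g$ is
smooth, bounded and real-valued, so the solution $x(t)$ of
\eqref{system.def} is real and exists for all $t$. Put
\[
{\bf y}_k=\big[e^{i(k-2p)x}\big]_{0\le p\le k},\quad k\ge1.
\]
By the chain rule,
\[
\frac{d}{dt}e^{i(k-2p)x}
=i(k-2p)\Big(g_0e^{i(k-2p)x}
+\sum_{m=1}^\infty\big(g_me^{i(k+m-2p)x}+g_{-m}e^{i(k+m-2(p+m))x}\big)\Big).
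\]
In block form, these equations are the {\em Carleman-Fourier linearization}
\begin{equation}\label{CF.def}
\dot{\bf y}_k=\sum_{l=k}^\infty{\bf B}_{k,l}{\bf y}_l,\quad k\ge1.
\end{equation}
Here ${\bf B}_{k,k}$ is diagonal with entries $i(k-2p)g_0$. For $m\ge1$, row
$p$ of ${\bf B}_{k,k+m}$ contains $i(k-2p)g_m$ in column $p$,
$i(k-2p)g_{-m}$ in column $p+m$, and zeros elsewhere.

Let $\|\cdot\|$ denote the maximum norm of a vector and the induced norm of
a matrix, which is its largest absolute row sum. Since $x$ and $g_0$ are real
and $|k-2p|\le k$, we have
\begin{equation}\label{three.facts}
\|{\bf y}_k(t)\|=1,\qquad
\|e^{t{\bf B}_{k,k}}{\bf v}\|=\|{\bf v}\|,\qquad
\|{\bf B}_{k,l}\|\le2Dk\,r^{l-k}
\end{equation}
for all $l>k\ge1$, all real $t$ and all vectors ${\bf v}$. The proof uses no
other property of the blocks.

The {\em finite-section approximation} of order $N\ge1$ is the solution of
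\begin{equation}\label{finitesection.def}
\dot{\bf y}_{k,N}=\sum_{l=k}^N{\bf B}_{k,l}{\bf y}_{l,N}
\ \ {\rm with}\ \ {\bf y}_{k,N}(0)={\bf y}_k(0),\quad 1\le k\le N.
\end{equation}
We estimate its error in terms of the functions
\begin{equation}\label{R.def}
R(t)=1+\sqrt{2t}+t\quad{\rm and}\quad
\varepsilon_N(t)=\frac{t\,R(t)^{N-1}\,r^N}{1-r},\quad t\ge0.
\end{equation}

\begin{theorem}\label{main.thm}
Let $g$ be a real-valued periodic function satisfying \eqref{decay.def}, let
$x$ solve \eqref{system.def}, and let
${\bf y}_{1,N}=[y_{1,N}^+,y_{1,N}^-]^{\mathsf T}$ be the first block in
\eqref{finitesection.def}. Then for all $N\ge1$ and $t\ge0$,
\begin{equation}\label{main.estimate}
\big|y_{1,N}^\pm(t)-e^{\pm ix(t)}\big|
\le\varepsilon_N(2Dt)
\le\frac{\sqrt{2Dt}}{N(1-r)}\big(1+\sqrt{2Dt}\big)^{2N}r^N.
\end{equation}
In particular, \eqref{MS.estimate} holds for all $N\ge1$ and
$0\le t\le T_0$.
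\end{theorem}

We postpone the proof to Section \ref{proof.section}, and first pass from
the exponential of the state to the state itself. Suppose that
$\varepsilon_N(2Dt)<1$. As $\varepsilon_N$ is increasing, the curve
$y_{1,N}^\pm(s)e^{\mp ix(s)}$, $0\le s\le t$, starts at $1$ and stays in the
closed disc with center $1$ and radius $\varepsilon_N(2Dt)$. On that disc the
principal argument is continuous and has absolute value at most
$\arcsin\varepsilon_N(2Dt)$. This proves the following.

\begin{corollary}\label{phase.cor}
Under the assumptions of Theorem \ref{main.thm}, suppose that
$\varepsilon_N(2Dt)<1$. Then $y_{1,N}^\pm$ has no zero in $[0,t]$, and its
continuous argument $\vartheta_{1,N}^\pm$ with
$\vartheta_{1,N}^\pm(0)=\pm x_0$ satisfies
\[
\big|\vartheta_{1,N}^\pm(t)\mp x(t)\big|
\le\arcsin\varepsilon_N(2Dt)\le\frac\pi2\,\varepsilon_N(2Dt).
\]
\end{corollary}

If $t\le T_0$ and $N\ge2\sqrt{2DT_0}/(1-r)$, then \eqref{main.estimate}
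gives $\varepsilon_N(2Dt)\le1/2$. Thus Corollary \ref{phase.cor} contains
\cite[Corollary 3.2]{MoteeSun}.

\begin{remark}\label{range.remark}
The first bound in \eqref{main.estimate} decays exponentially in $N$ when
$rR(2Dt)<1$, that is, when
\[
t<T^*:=\frac1{4D}\Big(\sqrt{2/r-1}-1\Big)^2.
\]
Since $R(t)<(1+\sqrt t)^2$ for $t>0$, we have $T^*>T_0$. Hence the
convergence is exponential uniformly on $[0,T_0]$, whereas
\eqref{MS.estimate} gives only $O(1/N)$ at $t=T_0$. The ratio $T^*/T_0$
tends to $2$ as $r\to1$.
\end{remark}

\section{Systems with multiple fundamental frequencies}
\label{multiple.section}

In this section, we check that the properties \eqref{three.facts} persist
for the quasi-periodic systems of \cite[Section 4]{MoteeSun}. Take
$\tau_1,\ldots,\tau_L>0$, and let
${\bf x}=[x_1,\ldots,x_d]^{\mathsf T}\in\mathbb R^d$ solve
\begin{equation}\label{multiple.def}
\dot x_p=\sum_{\alpha=(\alpha_1,\ldots,\alpha_L)\in(\mathbb Z^d)^L}
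g_{p;\alpha}\,
e^{i(\tau_1\alpha_1+\cdots+\tau_L\alpha_L)^{\mathsf T}{\bf x}},
\quad1\le p\le d.
\end{equation}
Writing $|\cdot|$ for the $\ell^1$ norm of a multi-index, we assume that
\begin{equation}\label{multiple.decay}
\sum_{|\alpha|=m}|g_{p;\alpha}|\le\frac{2^dD}{\tau_1+\cdots+\tau_L}\,r^m
\ \ \textrm{for all}\ m\ge1\ {\rm and}\ 1\le p\le d.
\end{equation}

Let $\tilde{\bf x}\in\mathbb R^{2dL}$ list the vectors
$\tau_1{\bf x},\ldots,\tau_L{\bf x}$ and then their negatives. If
$\tilde x_j=\pm\tau_qx_p$, put $f_{j;\gamma}=\pm\tau_qg_{p;\alpha}$ when
$\gamma=(\alpha_+,\alpha_-)$ consists of the positive and negative parts of
some $\alpha$, and $f_{j;\gamma}=0$ for all other
$\gamma\in\mathbb Z^{2dL}$. Then
$\dot{\tilde x}_j=\sum_\gamma f_{j;\gamma}
e^{i\gamma^{\mathsf T}\tilde{\bf x}}$.
With $\gamma$ and $\delta$ running over nonnegative multi-indices, set
\[
{\bf z}_k=\big[e^{i\gamma^{\mathsf T}\tilde{\bf x}}\big]_{|\gamma|=k}
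\quad{\rm and}\quad
{\bf F}_{k,l}=\Big[i\sum_{j=1}^{2dL}\gamma_jf_{j;\delta-\gamma}
\Big]_{|\gamma|=k,\,|\delta|=l}.
\]
The chain rule gives $\dot{\bf z}_k=\sum_{l\ge k}{\bf F}_{k,l}{\bf z}_l$,
and we define the finite section ${\bf z}_{k,N}$ as in
\eqref{finitesection.def}.

Clearly $\|{\bf z}_k\|=1$. If the coefficients $g_{p;0}$ are real, then
${\bf F}_{k,k}$ is diagonal with purely imaginary entries. Finally,
\eqref{multiple.decay} gives $\sum_{|\gamma|=m}|f_{j;\gamma}|\le2^dDr^m$ for
$m\ge1$, so that $\|{\bf F}_{k,l}\|\le2^dDk\,r^{l-k}$ for $l>k$. These are
the properties \eqref{three.facts} with $2^dD$ in place of $2D$, and the
proof in Section \ref{proof.section} applies without change.

\begin{theorem}\label{multiple.thm}
Suppose that the vector field in \eqref{multiple.def} is real-valued, that
its coefficients $g_{p;0}$ are real, and that \eqref{multiple.decay} holds
for some $D>0$ and $0<r<1$. Then for all $N\ge1$ and $t\ge0$,
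\[
\|{\bf z}_{1,N}(t)-{\bf z}_1(t)\|\le\varepsilon_N(2^dDt)
\le\frac{\sqrt{2^dDt}}{N(1-r)}\big(1+\sqrt{2^dDt}\big)^{2N}r^N.
\]
\end{theorem}

As in Corollary \ref{phase.cor}, the continuous arguments of the entries of
${\bf z}_{1,N}$, started at $\tilde{\bf x}(0)$, approximate
$\tilde{\bf x}(t)$ within $\frac\pi2\varepsilon_N(2^dDt)$ whenever
$\varepsilon_N(2^dDt)<1$. This gives the phase estimate of
\cite[Theorem 4.1]{MoteeSun} for $t\le(r^{-1/2}-1)^2/(2^dD)$. That estimate
is stated in \cite{MoteeSun} also for some larger times, at which its
right-hand side tends to infinity with $N$. We do not claim it for those
times.

\section{Application: Kuramoto model}

After the normalization in \cite[Section 5]{MoteeSun}, the Kuramoto model
with two oscillators takes the form \eqref{system.def} with
$g(x)=\omega\pm\sin2x$ and $\omega\in\mathbb R$. Condition
\eqref{decay.def} holds for every $r\in(0,1)$ with $2D=r^{-2}$. Given
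$0<t<1$, we choose $r=\sqrt t$, so that $2Dt=1$. Theorem \ref{main.thm} then
yields
\[
\big|y_{1,N}^+(t)-e^{ix(t)}\big|
\le\frac{\sqrt t}{1-\sqrt t}\Big(\big(2+\sqrt2\big)\sqrt t\Big)^{N-1}
\]
for every natural frequency $\omega$ and initial phase $x_0$. This proves
exponential convergence for $t<3/2-\sqrt2\approx0.0858$. In comparison, the
geometric ratio in \eqref{MS.estimate} is $(r+\sqrt t)^2/r\ge4\sqrt t$,
which can be less than one only for $t<0.0625$. Both ranges are merely
sufficient, as neither bound uses the vanishing of the other Fourier
coefficients.

\section{Proof of Theorem \ref{main.thm}}\label{proof.section}

The blocks ${\bf B}_{k,l}$ are linear in $g$. Replacing $g$ by $g/(2D)$ and
$t$ by $2Dt$, we may therefore assume that $2D=1$.

\smallskip
{\em The error inequality.} This step is the differential form of the first
step in \cite[Section 6]{MoteeSun}. Put
$\eta_k={\bf y}_k-{\bf y}_{k,N}$ for $k\le N$ and $\eta_k={\bf y}_k$ for
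$k>N$. For $k\le N$, equations \eqref{CF.def} and \eqref{finitesection.def}
give $\eta_k(0)=0$ and
\[
\frac d{dt}\big(e^{-t{\bf B}_{k,k}}\eta_k\big)
=e^{-t{\bf B}_{k,k}}\sum_{l>k}{\bf B}_{k,l}\eta_l.
\]
Set $u_k=r^{k-1}\|\eta_k\|$ for $k\le N$, and collect the discarded blocks
in the constant $u_{N+1}=\sum_{l>N}r^{l-1}\|\eta_l\|=r^N/(1-r)$. The norm of
a $C^1$ function ${\bf v}$ is locally Lipschitz, with derivative at most
$\|\dot{\bf v}\|$ almost everywhere. Hence by \eqref{three.facts},
\begin{equation}\label{error.ineq}
u_k'\le k\sum_{l=k+1}^{N+1}u_l\quad\textrm{almost everywhere},
\quad1\le k\le N.
\end{equation}

\smallskip
{\em The weights.} With $R=1+\sqrt{2t}+t$, define the $C^1$ functions
\begin{equation}\label{weight.def}
c_1(t)=1\quad{\rm and}\quad c_k(t)=t\,R(t)^{k-2},\ \ k\ge2.
\end{equation}
For $t>0$ we have $t\le R-1$ and $(R-1)R'=R+\sqrt{t/2}\ge R$. Summing a
geometric series and then using these two inequalities in turn, we get for
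$n\ge1$
\begin{equation}\label{weight.ineq}
\sum_{k=1}^nkc_k
\le1+nt\,\frac{R^{n-1}-1}{R-1}
\le R^{n-1}+(n-1)t\,\frac{R^{n-1}}{R-1}
\le\big(tR^{n-1}\big)'=c_{n+1}'.
\end{equation}

\smallskip
{\em The weighted sum.} Fix $t\ge0$, and consider the Lipschitz function
$V(s)=\sum_{k=1}^{N+1}c_k(t-s)u_k(s)$ on $[0,t]$. By \eqref{error.ineq} and
\eqref{weight.ineq},
\[
V'(s)\le\sum_{l=2}^{N+1}
\Big(\sum_{k=1}^{l-1}kc_k(t-s)-c_l'(t-s)\Big)u_l(s)\le0
\]
almost everywhere. Since $c_k(0)=0$ for $k\ge2$ and $u_k(0)=0$ for $k\le N$,
it follows that
\[
\|\eta_1(t)\|=V(t)\le V(0)=c_{N+1}(t)\,\frac{r^N}{1-r}=\varepsilon_N(t).
\]
This is the first inequality in \eqref{main.estimate}.

For the second, put $h=\sqrt t/2$. Then $h\le R$ and
$R+h\le(1+\sqrt t)^2$, so
\[
N\sqrt t\,R^{N-1}=2NhR^{N-1}\le(R+h)^N-(R-h)^N\le(1+\sqrt t)^{2N}.
\]
Multiplying by $\sqrt t\,r^N/(N(1-r))$ completes the proof. \qed

\section{Conclusions and Discussions}

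For real periodic vector fields satisfying \eqref{decay.def}, the error
bound of Motee and Sun follows from the monotonicity of one weighted sum.
The shape of the weights has a simple explanation. They must vanish at time
zero for $k\ge2$ in order to isolate the first block, and they must satisfy
$c_2'\ge c_1=1$; this accounts for the factor $t$. If they grow like $R^k$,
then for large $n$ the requirement $\sum_{k\le n}kc_k\le c_{n+1}'$ reduces
to $R'\ge R/(R-1)$. The corresponding differential equation, started from
$R(0)=1$, integrates to $R-1-\ln R=t$. The function $1+\sqrt{2t}+t$ is the
explicit upper bound for its solution that is familiar from chi-square tail
estimates \cite[Lemma 1]{Laurent}.

Like the original proof, ours sees the blocks only through their norms. It
ignores cancellation between positive and negative frequencies, and we do
not claim that the time range in Remark \ref{range.remark} is optimal.

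\end{document}
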